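# NON-SHANNON INEQUALITIES AND TRACTABLE INFERENCE IN INFLUENCE DIAGRAMS WITH CHECKS

Claude

*Autonomous unpublished manuscript*

A deterministic node declares that a variable is a function of others before the function is known. We study influence diagrams with checks, in which a variable can be derived in several ways and the evidence is that the derivations agree. To every loopless matroid of rank at least two we attach a sequence of such diagrams with bounded in-degree. If the matroid is not a limit of scaled entropy functions, exact inference on the sequence takes polynomial time, whatever data are placed in the nodes. If it is such a limit, inference is not fixed-parameter tractable unless FPT = W[1]. In particular, there are diagrams whose evidence never has more than $\omega^{215}$ explanations, where $\omega$ bounds the number of outcomes per variable, although the exponent given by Shannon's inequalities is arbitrarily large. Bounded submodular width is therefore not necessary for tractability under functional dependencies, even when the width takes the dependencies into account. No fixed depth of the Zhang–Yeung copy argument repairs it. The diagrams are very large relative to their width, and we do not classify arbitrary classes of diagrams.

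---

An analyst who has drawn an influence diagram would like to know what inference will cost before assessing any numbers. Shachter (1988) showed how much can be learned at this stage. The graph identifies the data that a query needs, and deterministic nodes shorten the calculation even though their functions are unspecified. He left open how to organize the calculation most efficiently, and pointed to the independence visible in the graph as the resource to exploit.

The structural theory that followed measures cost by a width. For unrestricted tables of bounded dimension, the boundary of tractability is treewidth (Grohe 2007). For deciding feasibility with sparse tables of any dimension, it is submodular width (Marx 2013). Both statements rest on standard complexity assumptions. Submodular width treats the information in a set of variables as an arbitrary function obeying Shannon's inequalities. Abo Khamis, Ngo and Suciu (2017) extended it, together with an algorithm, to arbitrary deterministic relations, or functional dependencies. It is the natural candidate for the boundary in that setting.

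We show that this candidate fails, and that tractability depends on all of the information inequalities. Each loopless matroid $M$ of rank at least two gives diagrams $D_2(M),D_3(M),\ldots$ with deterministic nodes and checks. Assuming FPT ≠ W[1], they are tractable exactly when $M$ violates some valid information inequality. Any violation, however slight, lowers the exponent of the number of outcomes from order $k$ to a constant. The algorithm, and hence the failure of submodular width, needs no complexity assumption.

The closest earlier result is also due to Abo Khamis, Ngo and Suciu. Using the inequality of Zhang and Yeung (1998), they found a query whose true size exponent is at most $43/11$ while Shannon's inequalities give 4. Products of that query enlarge the difference, but both exponents grow. Both sides also grow in the product construction that Blasiak, Kleinberg and Lubetzky (2011) use for network coding. To affect tractability, one exponent must stay bounded while the other does not, and our construction achieves this.

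Entropy bounds under functional dependencies go back to Gottlob et al. (2012). They were shown to be tight for output size by Gogacz and Toruńczyk (2017), and for sum-product circuits by Fan, Koutris and Zhao (2024). Recent lower bounds under dependencies concern direct access (Capelli, Carmeli and Mengel 2026) and linear-time evaluation (arXiv:2612.07381). Chen and Darwiche (2022) study a width for deterministic nodes without checks.

Section 1 presents an example, and Section 2 defines the model and its widths. Section 3 constructs the diagrams, whose widths are found in Section 4. Sections 5 and 6 contain the algorithm and the hardness proof. Sections 7 and 8 draw the consequences for structural criteria, and Section 9 states what remains open.

## 1. Example of a Diagram with Checks

A plant has four uncertain process quantities and eight instruments. Each reading is an unspecified function of the four quantities. The set $E$ of instruments is divided into pairs $E_1,E_2,E_3,E_4$.

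The readings are audited in three ways.

- Within each of the five groups $E_i\cup E_j$ other than $E_1\cup E_2$, any three readings are used to predict the fourth.
- Every other set of four readings is used to predict the remaining readings.
- The readings in $E_1\cup E_2$ are used to reconstruct the four quantities.

All of the prediction rules are arbitrary functions. We learn that every prediction was correct, and ask how many states of the plant could explain this.

The pattern of predictions among the readings is that of the *Vámos matroid*. Its rank function is $r(S)=\min(|S|,4)$, except that the five special groups have rank 3. This function obeys Shannon's inequalities. Those inequalities therefore permit $\omega^4$ explanations when every variable has $\omega$ outcomes.

The true number is smaller. Let $h$ be the joint entropy function of random readings that pass the audit, and write $h_{13}$ for $h(E_1\cup E_3)$, and so on. The Zhang–Yeung inequality states that

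$$h_{12}+4h_{134}+h_{234}+h_1+2h_3+2h_4\le 3(h_{13}+h_{14}+h_{34})+h_{23}+h_{24}.$$

Let $m$ be the largest entropy of a single reading. The audit gives $h_{12}=h_{134}=h_{234}=h(E)$. Any pair determines all readings with the help of two more, so $h_i\ge h(E)-2m$. Each entropy on the right is at most $3m$. Hence $11h(E)-10m\le33m$, or

$$h(E)\le 4\cdot\tfrac{43}{44}\,m. \tag{1}$$

The uniform distribution on explanations now shows that there are at most $\omega^{43/11}$ of them. This use of the Vámos matroid follows Dougherty, Freiling and Zeger (2007), and the exponent is the one mentioned above. We will make this small saving accumulate by placing instruments on the instruments.

## 2. Diagrams with Checks and Their Widths

An influence diagram has an acyclic graph on a set $N$ of $n$ nodes. Node $j$ has a variable $X_j$, a finite outcome set $\Omega_j$ and conditional predecessors $C(j)$. A probabilistic node stores a conditional distribution, and a deterministic node stores a function $f_j:\Omega_{C(j)}\to\Omega_j$. Tables are explicit and probabilities are rational. We write $\omega\ge2$ for the largest number of outcomes.

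A *check* of node $j$ from a set $S$ stores a function $g:\Omega_S\to\Omega_j$, and it *passes* when $X_j=g(X_S)$. It can be drawn as an additional deterministic node followed by an observed test for equality. A *partially specified* diagram gives only the graph, the node types and the pairs $(S,j)$.

An *explanation* is an assignment to all nodes that obeys every $f_j$ and passes every check. The *inference problem* is to compute $\Pr\{X_j=x\mid\text{all checks pass}\}$, or to report that the evidence has probability zero. A sequence of partially specified diagrams $D_k$ is *tractable* if this problem can be solved for all of their specifications in time $F(k)$ times a fixed polynomial in the input length, with $F$ computable.

A *polymatroid* on a finite set $V$ is a monotone submodular function $h$ on its subsets with $h(\varnothing)=0$. These conditions are Shannon's inequalities. We write $h(A\mid Z)=h(A\cup Z)-h(Z)$, and $A+e$ for $A\cup\{e\}$. Four standard operations produce new polymatroids.

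1. *Regrouping* assigns a subset $\phi(a)\subseteq V$ to each element $a$ of a new ground set, and gives $A$ the value $h(\bigcup_{a\in A}\phi(a))$. This includes deleting and duplicating elements.
2. *Conditioning* replaces $h$ by $h(\cdot\mid Z)$.
3. The *direct sum* of $h$ and $g$ on disjoint ground sets gives $A\cup S$ the value $h(A)+g(S)$.
4. *Free extension* on $T\subseteq V$ with weight $\alpha\ge0$ adds an element $e$ with
$$h(A+e)=\min\{h(A)+\alpha,\ h(A\cup T)\}.$$

A *theory* is a nonempty class of polymatroids closed under positive scaling, limits, regrouping and conditioning. It is *full* if it also contains the single element of value one and is closed under direct sums and free extensions. The class $\mathcal K_0$ of all polymatroids is a full theory.

A polymatroid is *almost entropic* if it is a limit of positive multiples of entropy functions of finite-valued random variables. Entropies add under independent products, so these polymatroids form a closed convex cone on each ground set. They are thus the functions that satisfy every valid linear information inequality. Conditional entropy is an average of entropies, so they form a theory. This theory is closed under free extension (Matúš and Csirmaz 2016), and is therefore full.

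Call a polymatroid on $N$ *admissible* if

- $h(j)\le1$ for every node,
- $h(j\mid C(j))=0$ for every deterministic node, and
- $h(j\mid S)=0$ for every check of $j$ from $S$.

A *tree decomposition* is a tree of subsets of $N$, called bags, such that the nodes of each table and each check lie in some bag, and the bags containing any one node form a subtree. The *width* of a diagram $D$ in a theory $\mathcal K$ is

$$w_{\mathcal K}(D)=\sup_{\text{admissible }h\in\mathcal K}\ \ \min_{\text{tree decompositions}}\ \ \max_{\text{bags }A}\ h(A).$$

Without deterministic nodes or checks, every full theory gives the treewidth plus one. In general, $w_{\mathcal K_0}$ is the submodular width under the declared dependencies, measured in units of $\log\omega$.

## 3. The Diagrams of a Matroid

From now on, a *matroid* $M$ is an integer-valued polymatroid $r$ on a set $E$, with $r(e)=1$ for every element and with rank $c=r(E)\ge2$. A set $S$ is *independent* if $r(S)=|S|$, and is a *basis* if also $|S|=c$. Fix an ordered basis $B$.

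A *dependency* of $M$ is a pair $(S,e)$ with $S$ independent, $e\notin S$ and $r(S+e)=r(S)$. A polymatroid $h$ on $E$ *respects* $M$ if $h(e\mid S)=0$ for every dependency.

Let $T$ be a $c$-tuple of nodes, with repetitions allowed. A *module on* $T$ consists of

- a deterministic node for each element of $E$, with conditional predecessors $T$;
- an *internal check* of $e$ from $S$ for each dependency $(S,e)$; and
- a *return check* of each entry of $T$ from the module's nodes in $B$.

Section 1 describes one module for the Vámos matroid.

For $k\ge2$, the diagram $D_k(M)$ has levels $P_0,\ldots,P_k$. Level $P_0$ consists of $k$ probabilistic nodes without predecessors, the *roots*. Level $P_j$ consists of the nodes of one module on every $c$-tuple from $P_{j-1}$. Thus $n_j=|P_j|$ satisfies

$$n_0=k,\qquad n_j=|E|\,n_{j-1}^{\,c}.$$

Every function in the diagram has at most $c$ arguments.

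Any two roots occur together in a table. Subtrees of a tree that meet pairwise have a common point, so every tree decomposition has a bag containing all the roots. The roots determine all other nodes. Consequently

$$w_{\mathcal K}(D_k(M))=\sup\{h(P_0):h\in\mathcal K\text{ admissible}\},\qquad h(N)=h(P_0)\le k. \tag{2}$$

The next proposition extends (1) to every matroid that a theory excludes.

**Proposition 1. (Saving in One Module).** *Let $\mathcal K$ be a theory with $r\notin\mathcal K$. There is a rational $\rho\in[1/2,1)$ such that every $h\in\mathcal K$ respecting $M$ satisfies*

$$h(E)\le c\rho\max_{e\in E}h(e).$$

**Proof.** The members of $\mathcal K$ that respect $M$ and have $h(e)\le1$ for all $e$ form a compact set. It suffices to show that none has $h(E)\ge c$.

Suppose that one does. Given $S\subseteq E$, choose a maximal independent set $I\subseteq S$ and extend it to a basis $B'$. Then $h(S)=h(I)\le|I|$, while

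$$c\le h(E)=h(B')\le h(I)+c-|I|.$$

Thus $h(S)=|I|=r(S)$ for all $S$, contrary to $r\notin\mathcal K$. ∎

## 4. Computing the Width

The saving in one module cannot simply be multiplied across levels, since it does not bound the entropy of any individual node. It does give such a bound after conditioning on a few well-chosen nodes. The entropy spent on these nodes then decreases geometrically from level to level. Conditioning is used in a related way in correlation rounding (Barak, Raghavendra and Steurer 2011).

**Theorem 1. (Width Dichotomy).** *Let $\mathcal K$ be a theory and $M$ a matroid.*

*(a) If $r\notin\mathcal K$, and $\rho$ is as in Proposition 1, then for every $k$,*
$$w_{\mathcal K}(D_k(M))\le\frac{(c+1)\rho}{1-\rho}.$$

*(b) If $\mathcal K$ is full and $r\in\mathcal K$, then $w_{\mathcal K}(D_k(M))=k$ for every $k$.*

**Proof.** (a) Let $h\in\mathcal K$ be admissible. We construct sets $\varnothing=Z_k\subseteq Z_{k-1}\subseteq\cdots\subseteq Z_0$ such that

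$$h(p\mid Z_j)\le\rho^{k-j}\quad\text{for all }p\in P_j. \tag{3}$$

This holds for $j=k$. Given $Z_j$, choose $p_1,\ldots,p_c\in P_{j-1}$ in turn, each maximizing

$$a_i=h(p_i\mid Z_j\cup\{p_1,\ldots,p_{i-1}\}).$$

Submodularity gives $a_1\ge\cdots\ge a_c$.

Let $E_T$ be the nodes of the module on $T=(p_1,\ldots,p_c)$. The restriction of $h(\cdot\mid Z_j)$ to $E_T$ belongs to $\mathcal K$ and respects $M$. The return checks, Proposition 1 and (3) give

$$a_1+\cdots+a_c=h(T\mid Z_j)\le h(E_T\mid Z_j)\le c\rho^{k-j+1}.$$

In particular, $a_c\le\rho^{k-j+1}$. Set $Z_{j-1}=Z_j\cup T$. By the choice of $p_c$, every $p\in P_{j-1}$ has $h(p\mid Z_{j-1})\le a_c$, which continues the induction.

We also have $h(Z_{j-1}\mid Z_j)\le c\rho^{k-j+1}$. Therefore

$$h(P_0)\le h(Z_0)+\sum_{p\in P_0}h(p\mid Z_0)\le c\sum_{i=1}^k\rho^i+k\rho^k\le\frac{(c+1)\rho}{1-\rho}.$$

Now apply (2).

(b) Begin with $h(A)=|A|$ on the roots, and add the modules one at a time in order of level. Suppose that $h\in\mathcal K$ is admissible on the nodes constructed so far, and that the next module is on $T$.

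Take the direct sum of $h$ and $r$. Add an element $u$ freely on $T\cup E$ with weight $c$, condition on $u$, and delete it. Since $u$ had value $c$, the resulting member of $\mathcal K$ is

$$h'(A\cup S)=\min\{h(A)+r(S),\ h(A\cup T)\},$$

where $A$ consists of old nodes and $S\subseteq E$.

This function agrees with $h$ on the old nodes and gives each new node value at most one. We have $h'(T+e)=h(T)$, so $T$ determines the new nodes. For a dependency $(S,e)$, the formula gives $h'(S+e)=h'(S)$. Finally, $h(T)\le c$ implies

$$h'(B)=h(T)=h'(B\cup T),$$

as the return checks require. Thus $h'$ is admissible. At the end we still have $h(P_0)=k$. ∎

## 5. Solving the Inference Problem

If $M$ is not almost entropic, Theorem 1 bounds the number of explanations. It does not find them, because the choice of conditioning nodes uses a distribution on the explanations themselves. We replace that choice by branching. The method combines splitting by degree, as in Marx (2013), with the container idea of Kleitman and Winston (1982), in which a few guessed values confine all the others.

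Let $\rho$ be given by Proposition 1 for the almost entropic theory. Define integers

$$s_k=\omega,\qquad \tau_j=\lceil s_j^{\rho}\rceil,\qquad s_{j-1}=n_{j-1}^{\,c}\,\tau_j.$$

Since $|E|\ge2$, we have

$$\tau_j\le s_j,\qquad s_{j-1}\le n_js_j^{\rho}. \tag{4}$$

A *box at level* $j$ gives each node of $P_j$ a list of at most $s_j$ outcomes. An explanation *fits* the box if its values on $P_j$ belong to these lists.

**Proposition 2. (Box Reduction).** *Suppose that $M$ is fixed and not almost entropic. From a box at level $j\ge1$, one can construct at most $cn_js_j^c$ boxes at level $j-1$ so that every explanation fitting the given box fits one of the new boxes. The time is polynomial in $n$ and $\omega$.*

**Proof.** Write $\tau=\tau_j$. For each $T\in P_{j-1}^c$, enumerate the assignments to its module that use only listed values and pass the internal checks. If there are any, their uniform distribution has an entropy function that respects $M$, with single entropies at most $\log s_j$. By Proposition 1, there are at most $s_j^{c\rho}\le\tau^c$ such assignments.

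Apply the $c$ return-check functions to each of them. This gives a set $R_T$ of at most $\tau^c$ tuples. Every explanation $x$ fitting the box has $x_T\in R_T$.

Let $d_T(u)$ be the number of members of $R_T$ that begin with the sequence $u$. Consider a tuple $U$ of $i$ nodes from $P_{j-1}$, with $0\le i<c$, and a sequence $u$ of $i$ values. Call $(U,u)$ *light* if

$$d_T(u)\le\tau^{c-i}\quad\text{for every }T\text{ beginning with }U.$$

Create one box for each light $(U,u)$ for which some such $d_T(u)$ is positive. Its list at $p\in P_{j-1}$ is

$$\{v:\ d_T(u,v)\ge\tau^{c-i-1}\text{ for some }T\text{ beginning with }(U,p)\}.$$

By lightness, each $T$ contributes at most $\tau$ values. The list therefore has at most $n_{j-1}^c\tau=s_{j-1}$ members. Each box comes from one of $c$ prefixes of a member of some $R_T$, so there are at most $cn_{j-1}^c\tau^c\le cn_js_j^c$ boxes. All enumerations are over a bounded number of nodes and values.

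Now let $x$ be an explanation fitting the given box. The empty pair is light. Choose a longest $U$ for which $(U,x_U)$ is light, and let $i$ be its length. A box was created for this pair, since $x_T\in R_T$ for all $T$.

Take any $p\in P_{j-1}$. If $i=c-1$, then $d_{(U,p)}(x_U,x_p)=1$, so $x_p$ is listed. If $i<c-1$, the longer pair is not light. Some $T$ beginning with $(U,p)$ then has $d_T(x_U,x_p)>\tau^{c-i-1}$, and again $x_p$ is listed. ∎

The following procedure is started at level $k$, with every outcome listed.

```
DEFINE PROCEDURE explain(j, box) TO BE
  BEGIN
    IF j = 0
    THEN FOR each assignment of listed values to the roots DO
           evaluate the deterministic nodes, and
           record the assignment if all checks pass
    ELSE FOR each box' produced by Proposition 2 DO
           explain(j - 1, box')
  END.
```

**Theorem 2. (Polynomial Inference).** *If $M$ is not almost entropic, then for every $k$ and every specification of $D_k(M)$, all explanations can be listed in time $(n\omega)^{O(1)}$. The exponent depends only on $M$. The inference problem is solvable exactly in polynomial time.*

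**Proof.** By Proposition 2, the procedure records every explanation. We bound the number of boxes and the work within a final box.

Since $n_j\ge n_{j-1}^2$, we have $\log n_j\le2^{j-k}\log n$. Hence $\sum_{j=1}^k\log n_j\le2\log n$. Iterating (4) gives

$$\log s_j\le\rho^{k-j}\log\omega+\sum_{i=j+1}^k\rho^{i-j-1}\log n_i. \tag{5}$$

It follows that

$$\sum_{j=1}^k\log s_j\le\frac{\log\omega+2\log n}{1-\rho}.$$

As $c\le n_j$ for $j\ge1$, the number of boxes at any level is at most

$$\prod_{j=1}^kcn_js_j^c\le n^4(\omega n^2)^{c/(1-\rho)}.$$

Next, $\rho\ge1/2$ implies $\log n_i\le\rho^{k-i}\log n$. Substituting in (5) gives

$$\log s_0\le\rho^k\log\omega+k\rho^{k-1}\log n\le k\rho^{k-1}\log(n\omega).$$

A final box thus contains at most $s_0^k\le(n\omega)^{k^2\rho^{k-1}}$ root assignments. The quantity $k^2\rho^{k-1}$ is bounded independently of $k$, which proves the time bound.

After removing duplicates, weight each explanation by the product of its root probabilities. Summing and normalizing these weights solves the inference problem. ∎

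The same list answers a general query $\Pr\{f_0(X_J)\mid X_K=x_K,\ \text{all checks pass}\}$, provided that $f_0$ can be evaluated in polynomial time.

## 6. Hard Inference Problems

When $M$ is almost entropic, a module can carry nearly $c$ full variables. We first make its dependencies hold exactly. A set $R\subseteq\{1,\ldots,q\}^E$ is a *code for* $M$ if, for every dependency $(S,e)$, two members that agree on $S$ also agree at $e$.

**Proposition 3. (Nearly Full Codes).** *If $M$ is almost entropic, then for every $\varepsilon>0$ there is a code for $M$ with alphabet size $q\ge2$ and at least $q^{c-\varepsilon}$ members.*

**Proof.** For small $\eta>0$, choose finite-valued variables $(Y_e)$ and $\lambda>0$ such that

$$|H(Y_S)-\lambda r(S)|\le\eta\lambda\quad\text{for all }S\subseteq E.$$

By continuity we may take their probabilities to be rational. For a multiple $\ell$ of the common denominator, consider all sequences of $\ell$ joint outcomes with exactly this empirical distribution. Regard each sequence as a word indexed by $E$, whose $e$th symbol is the sequence of values of $Y_e$.

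The standard bounds for type classes (Csiszár and Körner 1981) give three facts.

- There are $2^{\ell H(Y_E)-o(\ell)}$ words.
- At most $2^{\ell H(Y_e)}$ symbols occur at $e$.
- Given the symbols on $S$, at most $2^{\ell H(Y_e\mid Y_S)}$ symbols are possible at $e$.

For a dependency $(S,e)$, the last number is at most $2^{2\eta\lambda\ell}$. For each value on $S$, number the possible symbols at $e$. Every word then receives one number for each of the $d$ dependencies of $M$. Retain the words with the most frequent vector of numbers. They form a code with at least

$$2^{(c-\eta-2d\eta)\lambda\ell-o(\ell)}$$

members, over an alphabet of size $q=\lceil2^{(1+\eta)\lambda\ell}\rceil$. Take $\eta$ small and then $\ell$ large. ∎

**Theorem 3. (Hardness).** *If $M$ is almost entropic, the sequence $D_k(M)$ is not tractable unless FPT = W[1]. Under the exponential time hypothesis, it has no inference algorithm running in time $F(k)L^{o(k)}$, where $L$ is the input length and $F$ is computable. Both statements hold even if the evidence has positive probability and the answer is promised to be either zero or at least $1/2$.*

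**Proof.** We reduce from deciding whether a simple graph on $v\ge2$ vertices has a $k$-clique. This problem is W[1]-hard, and under the exponential time hypothesis it has no $F(k)v^{o(k)}$ algorithm (Chen et al. 2006).

Let $\mu$ be the number of modules in $D_k(M)$, and set $\varepsilon=1/\mu$. Exhaustive search finds a code as in Proposition 3, in time depending only on $k$. A Cartesian power of it is a code $R$ over an alphabet $\mathbb Z_Q$, with

$$v\le Q\le qv,\qquad |R|\ge Q^{c-\varepsilon}.$$

The projection of $R$ onto $B$ is injective. Call its image $A\subseteq\mathbb Z_Q^c$.

A random translate of $A$ covers any given point with probability at least $Q^{-\varepsilon}$. Greedy selection therefore finds, in polynomial time, a set $\Sigma$ of at most $Q^\varepsilon(c\ln Q+1)$ shifts such that every $y\in\mathbb Z_Q^c$ has $y+\sigma\in A$ for some $\sigma\in\Sigma$.

We make one inference problem for each choice of a shift $\sigma_T\in\Sigma$ for every module. Their number is at most

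$$Q(c\ln Q+1)^\mu\le F(k)v^2$$

for a computable $F$.

Every node has outcomes $\mathbb Z_Q\cup\{\circ,\bot,*\}$. Identify the vertices of the graph with $v$ elements of $\mathbb Z_Q$. Each root is uniform on these vertices together with $\circ$. The module on $T$ is specified as follows.

- If every entry of $x_T$ is $\circ$, all of its nodes take $\circ$.
- If $x_T\in\mathbb Z_Q^c$ and $x_T+\sigma_T\in A$, its nodes take the member of $R$ with that projection onto $B$. At level one, this rule also requires distinct roots in $T$ to hold adjacent vertices.
- In every other case, all of its nodes take $\bot$.

Each check returns $\circ$ when all of its arguments are $\circ$. An internal check otherwise returns the value prescribed by $R$, if there is one. A return check with arguments in $\mathbb Z_Q^c$ subtracts $\sigma_T$ and returns the appropriate coordinate. In all remaining cases a check returns $*$, a value that no node takes with positive probability.

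Thus a root assignment of positive probability passes all checks exactly when no module takes $\bot$. The assignment with every root equal to $\circ$ always passes. Any other passing assignment is a $k$-clique, because each pair of roots occurs in a module at level one. Conversely, given a $k$-clique, we can choose shifts level by level so that no module takes $\bot$.

All root assignments under consideration are equally likely. The posterior probability that the first root differs from $\circ$ is therefore zero in every problem if there is no clique. If there is a clique, it is at least $1/2$ in some problem. Each problem has length $F(k)v^{O(1)}$, after enlarging $F$, with exponent depending only on $M$. ∎

## 7. Consequences for Structural Criteria

**Corollary 1. (Failure of Submodular Width).** *For the Vámos matroid, every function in $D_k(M)$ has at most four arguments, and the submodular width is $k$. Shannon's inequalities give no exponent below $k$ for the number of explanations. Nevertheless, every specification has at most $\omega^{215}$ explanations, and exact inference takes polynomial time.*

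**Proof.** The derivation of (1) applies to every almost entropic polymatroid respecting $M$. Hence $M$ is not almost entropic, and we may take $\rho=43/44$.

If there are explanations, the entropy function of their uniform distribution, in base $\omega$, is admissible. By (2) and Theorem 1(a), its total value is at most $5\cdot43=215$. The other assertions follow from Theorem 1(b) for $\mathcal K_0$ and from Theorem 2. ∎

To read this as a statement about databases, give each function its own relation symbol, with its arguments as a key. We obtain conjunctive queries without self-joins and of arity at most five. Extend the partial functions in a database arbitrarily to total ones. Every answer is then an explanation, so the answers can be listed in polynomial time. In the usual normalization, which gives each relation value at most one, the submodular width under the dependencies is at least $k/4$.

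For other theories, we use the standard *free expansion* of an integer polymatroid $g$ (see Matúš 2007b). For each element $a$, add $g(a)$ elements freely on $\{a\}$ with weight one, and then delete the original elements. The result is a matroid if the total value of $g$ is at least two.

Adding $i$ of the elements belonging to $a$ to a set $A$ gives value $\min\{g(A)+i,g(A+a)\}$. All $g(a)$ of them together are therefore interchangeable with $a$, and $g$ is a regrouping of its expansion. A full theory thus contains $g$ exactly when it contains the expansion. Integer polymatroids of total value at most one belong to every full theory.

**Corollary 2. (Only One Candidate).** *Assume FPT ≠ W[1]. Let $\mathcal K$ be a full theory such that, for every matroid $M$, the sequence $D_k(M)$ is tractable exactly when its width in $\mathcal K$ is bounded. Then the rational members of $\mathcal K$ are exactly the rational almost entropic polymatroids.*

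**Proof.** By Theorem 1, the width is bounded exactly when $r\notin\mathcal K$. By Theorems 2 and 3, the sequence is tractable exactly when $r$ is not almost entropic. The two theories therefore contain the same matroids. Free expansion and scaling extend this to rational polymatroids. ∎

A width can also err by being too small. Let $\mathcal I$ consist of the polymatroids in which every four sets satisfy Ingleton's inequality,

$$h_{12}+h_{134}+h_{234}+h_3+h_4\le h_{13}+h_{14}+h_{23}+h_{24}+h_{34}.$$

This class contains the rank functions of all linear codes. It is a theory, since conditioning on $Z$ amounts to adding $Z$ to each of the four sets.

**Corollary 3. (Failure of Linear Width).** *There is a matroid $M$ for which $w_{\mathcal I}(D_k(M))$ is bounded, although the sequence is not tractable unless FPT = W[1].*

**Proof.** Some entropy function on four variables violates Ingleton's inequality (Matúš and Studený 1995). The almost entropic cone on four elements has nonempty interior, because the fifteen functions given by a bit shared within a nonempty subset are linearly independent. By convexity, it contains an integer polymatroid that violates the inequality. The free expansion of this polymatroid is almost entropic and lies outside $\mathcal I$. Apply Theorems 1(a) and 3. ∎

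Yashfe (2025) proved that it is undecidable whether an integer polymatroid is almost entropic. Assuming FPT ≠ W[1], it is therefore undecidable from $M$ whether the sequence $D_k(M)$ is tractable.

## 8. Extending the Model with Copies

One might try to repair submodular width by adding the Zhang–Yeung inequality and others proved by the same method. That method enlarges the model. Given the variables in a set $Y$, it draws a second, conditionally independent version of all the variables, and applies Shannon's inequalities to the larger model. We show that no fixed depth of this argument is enough.

Let $V'$ be a disjoint duplicate of $V$. A *copy of $h$ over* $Y\subseteq V$ is a polymatroid $g$ on $V\cup V'$ such that

- its restrictions to $V$ and $V'$ are both $h$;
- $y$ and $y'$ determine each other for every $y\in Y$; and
- $g(V\cup V')=2h(V)-h(Y)$.

The last condition says that the two sides are independent given $Y$. By submodularity, the same is true of their subsets.

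Starting with $\mathcal K_0$, let $\mathcal K_{t+1}$ consist of the polymatroids that have, over every subset, a copy in $\mathcal K_t$. This iterates the self-adhesivity of Matúš (2007a). A member of $\mathcal K_t$ satisfies all instances of every inequality provable from Shannon's with $t$ successive copies.

**Proposition 4. (Closure of the Copy Theories).** *Each $\mathcal K_t$ is a full theory containing all almost entropic polymatroids. On a fixed ground set it is a rational polyhedral cone.*

**Proof.** We use induction on $t$. On a fixed ground set, $\mathcal K_{t+1}$ is a finite intersection of projections of rational polyhedral cones. It is therefore such a cone, and is closed under scaling and limits. Random variables have conditionally independent copies, so it contains all entropy functions and their scaled limits.

For a direct sum, take the direct sum of copies. For a regrouping by $\phi$, copy over $\bigcup_{y\in Y}\phi(y)$ and regroup both sides. For conditioning on $Z$, copy over $Y\cup Z$ and condition on $Z$. In each case we obtain the required copy, and it lies in $\mathcal K_t$ by induction.

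It remains to treat the free extension $h^+$ of $h\in\mathcal K_{t+1}$ by an element $e$ on $T$ with weight $\alpha$. To copy over $Y\subseteq V$, copy $h$ over $Y$, and add $e$ and $e'$ freely on $T$ and $T'$ with weight $\alpha$. To copy over $Y+e$, we distinguish two cases.

If $h(T\mid Y)\le\alpha$, then $h^+(Y+e)=h(Y\cup T)$. Copy $h$ over $Y\cup T$, add $e$ freely on $T$ with weight $\alpha$, and duplicate it as $e'$. Since $T$ and $T'$ determine each other, both sides restrict to $h^+$. The total value is $2h(V)-h^+(Y+e)$, as required.

If $h(T\mid Y)>\alpha$, take the copy $g$ of $h^+$ over $Y$ constructed above. Conditional independence gives

$$g(e'\mid V+e)=g(e\mid V'+e')=\alpha.$$

Add $u$ freely on $\{e,e'\}$ with weight $\alpha$, condition on $u$, and delete it. For any set $A$ within one side, the last display gives $g(A+u)=g(A)+\alpha$. Conditioning on $u$ therefore leaves both sides unchanged.

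The pair $\{e,e'\}$ now has value $\alpha$, as does each member, so its members determine each other. The pairs $\{y,y'\}$ still do so. The total value becomes

$$2h(V)-h(Y)-\alpha=2h(V)-h^+(Y+e).$$

This is a copy over $Y+e$. Every operation used preserves $\mathcal K_t$. ∎

**Theorem 4. (No Fixed Depth Suffices).** *For every $t$ there is a matroid $M$ such that inference on the sequence $D_k(M)$ takes polynomial time, although $w_{\mathcal K_t}(D_k(M))=k$ for every $k$.*

**Proof.** The almost entropic cone on four elements is not polyhedral (Matúš 2007c). By Proposition 4, it is properly contained in the corresponding cone of $\mathcal K_t$. Some integer generator of the latter is therefore not almost entropic. Its free expansion $M$ belongs to $\mathcal K_t$ and is not almost entropic. Apply Theorems 1(b) and 2. ∎

## 9. Conclusions

Once a diagram can say that two derivations of a quantity agree, its structure can make inference easy for reasons that Shannon's inequalities do not detect. For the diagrams constructed here, every violation of a valid information inequality by the underlying matroid yields a polynomial algorithm. If there is no violation, inference is as hard as finding cliques. Assuming FPT ≠ W[1], a width defined by a full theory can describe tractability only if that theory agrees with entropy on all rational points.

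Two limitations remain. First, we have not shown that bounded entropic width is necessary or sufficient for an arbitrary class of diagrams with checks. We have shown that it gives the right answer on the sequences $D_k(M)$, and that these sequences exclude the other candidates considered here.

Second, the number of nodes in $D_k(M)$ is doubly exponential in $k$, and the constants in the algorithm are large. The separation concerns the exponent of the number of outcomes. We do not know whether the submodular width can grow as a power of the number of nodes while the true exponent stays bounded.
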